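# Local statistics of Wigner and Wishart ensembles for graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an arbitrary real symmetric matrix be bordered by $a_n$ random rows, or perturbed by $a_n$ random rank-one matrices. The random entries are independent and centred, with uniformly integrable squares. Their variance pattern may contain zeros but must satisfy an overlap condition. We prove that if $a_n\to\infty$, however slowly, then every limit of the local eigenvalue process at a uniformly random energy is a mixture of GOE sine processes, intensity zero allowed. This holds at every spectral scale up to the norm of one perturbation. The same conclusion holds for Wigner matrices with finite variance on all dense graphs without sparse cuts.

We deduce the GOE law of gap ratios for these dense graphs away from zero energy, and for sparse graphs with hubs when the diagonal entries have a bounded density. For daisy graphs with $o(n)$ hubs, finite fourth moments and a diagonal density, GOE statistics hold at a random energy if and only if the number of hubs diverges.

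## 1. Introduction

This paper studies the eigenvalues of random matrices on growing graphs at the scale of their spacing, and asks how much of the graph one must know to determine their statistics.

Nakashima and Graczyk [NG] found the global eigenvalue distributions of Wigner and Wishart ensembles on daisy graphs. Such a graph has $a_n$ *hubs*, joined to all vertices, and $n-a_n$ petals, joined only to the hubs. If $a_n/n\to c$, the Wigner limit has an explicit density and an atom of mass $[1-2c]_+$. For sparse models $c=0$, and the limit is $\delta_0$. Inside this atom the eigenvalues are independent when there are no hubs. We determine how many hubs are needed to produce the statistics of the Gaussian Orthogonal Ensemble (GOE). The sufficient condition turns out not to involve the rest of the matrix.

The main result is Theorem 4.1. For graphs, it needs only a set of $a_n\to\infty$ vertices in which any two vertices have a positive proportion of common neighbours. The corresponding rows have centred independent entries of finite variance. **Nothing is assumed on the other entries, their eigenvalues or their eigenvectors.** Every local limit at a random energy is then a mixture of GOE sine processes. The theorem also covers Wishart perturbations of diverging rank, and all dense graphs without sparse cuts. Theorem 3.1 gives quantum ergodicity of the eigenvectors under the same hypotheses.

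Corollary 5.1 derives the GOE law of gap ratios, under a bounded diagonal density in the sparse case and away from zero in the dense case. Theorem 5.2 treats daisy graphs with $o(n)$ hubs, four moments and a diagonal density. It identifies the intensity and shows that $a_n\to\infty$ is necessary. It also shows that the eigenvectors live on $O(a_n)$ vertices, so GOE statistics are compatible with localization on an arbitrarily slowly growing number of sites.

Bulk universality for Wigner matrices goes back to [ESY, TV]. It was extended to $2+\varepsilon$ moments in [A]. It was extended in [AEK] to primitive variance profiles, assuming all moments and a bounded solution of the Dyson equation. For a deterministic background, [LSY] assumes a regular spectrum and adds a full-rank GOE matrix at time at least $n^{-1+\varepsilon}$, while [CL] treats macroscopic Haar-invariant perturbations. The loop equations of [BH] give another route, recently applied to Erdős–Rényi graphs of diverging degree [ER]. These results do not cover perturbations of slowly diverging rank. The rank-one case is the intermediate-statistics model of Šeba [Se].

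The closest earlier work concerns minors. Najnudel and Virág [NV] constructed the infinite version of the Markov chain in Section 4.1 and proved that sine processes are invariant for it. Huang [Hu] obtained this chain from Wigner minors, with universality and delocalization as inputs. Himwich [Hi] deduced universality for complex Wigner matrices from Gaussian bordering, using determinantal formulas.

In our setting the eigenvalues do not form a Markov chain, even for Gaussian entries, and the background eigenvectors may be coordinate vectors. The main new tool is the identity (3.3), which yields quantum ergodicity without a local law. This reduces the problem to the Gaussian chain.

For that chain we adapt three known ideas: characteristics [HL], coupling and homogenization [BEYY], and transport of the difference of coupled systems [Bo]. Bao and Xu [BX] use the same coupling at the spectral edge. Stationary random Herglotz functions were studied in [AW].

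All our results average over the energy. We identify the mixing law only for daisy graphs, and we do not treat spectral edges.

## 2. Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\eta=\operatorname{Im}z$. Unless stated otherwise, random variables converge in probability and holomorphic functions converge locally uniformly on $\mathbb C^+$.

### 2.1. Wigner matrices on graphs

A *Wigner matrix on a graph* with vertex set $[n]$ is a real symmetric matrix with independent entries up to symmetry. It vanishes on non-edges. Its edge entries are i.i.d., centred, of variance $1$. Its diagonal entries are i.i.d., centred, of finite variance. Neither law depends on $n$.

### 2.2. Matrices with hubs

Let $H=H_n$ be real symmetric of size $n$. Let $\mathcal K$ be a set of $a=a_n$ indices, called hubs, and let $\sigma=\sigma_n>0$ be a spectral scale. We consider two cases.

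- **(W)** $\mathcal K\subset[n]$. The entries in the rows of $\mathcal K$ are centred and independent up to symmetry. The vector $y_k$ is row $k$ with its diagonal entry set to zero, and $B$ is the block complementary to $\mathcal K$. Here $\sigma\le C\sqrt n$.
- **(C)** $H=B+\frac1n\sum_{k\in\mathcal K}y_ky_k^T$, where all entries $y_{kj}$ are centred and independent. Here $\sigma\le C$.

In both cases $B$ is arbitrary and independent of the hub entries, whose squares form a uniformly integrable family. Put
$$s_{kj}=\mathbb Ey_{kj}^2,\qquad \Sigma_k=\operatorname{diag}(s_{kj})_j,\qquad \bar s_j=\frac1a\sum_k s_{kj}.$$

The sequence is **admissible** if $a_n\to\infty$ and one of the following conditions holds.

- **(O)** There are $c>0$ and deterministic sets $V\subset[n]$ of size $n-o(n)$ such that $\frac1a\sum_ks_{ki}s_{kj}\ge c$ for all $i,j\in V$.
- **(N)** We are in case (W), with $\mathcal K=[n]$ and $\sigma=\sqrt n$. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$, $\sum_{k\in W,\,j\notin W}s_{kj}\ge\delta n^2$ whenever $\varepsilon n\le|W|\le(1-\varepsilon)n$.

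Either condition implies that for every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$,
$$\#\{j:\bar s_j<\delta\}\le\varepsilon n.\tag{2.1}$$

**Example 2.1.** Condition (O) holds for every graph with a diverging number of vertices joined to all others. It holds for every graph of minimum degree at least $(\frac12+\varepsilon)n$. It also holds for Gram matrices of the triangular and trapezoidal arrays of [NG], taking slowly many of the longest rows as hubs. A graph sequence satisfying (N) is said to have *no sparse cuts*.

### 2.3. Local statistics

Let $E$ be uniform on a fixed bounded interval $I$, independently of $H$. Set
$$\hat H=n(H/\sigma-E),\qquad G(z)=(\hat H-z)^{-1},\qquad P_L=\mathbf 1_{[-L,L]}(\hat H).$$
Let $\Pi_n$ be the point process of eigenvalues of $\hat H$. Shifting $nE$ by $o(n)$ changes its law by $o(1)$ in total variation. We call this *shift invariance*.

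We write $\mathrm{Sine}_1(\rho)$ for the bulk limit of the GOE with intensity $\rho$, and $\mathcal L_\rho(\phi)$ for its Laplace functional. This process is stationary, simple and ergodic, and its number variance is logarithmic [Me, VV]. For $\rho=0$ it is empty.

### 2.4. The resolvent method

A *Herglotz function* is a holomorphic $f$ on $\mathbb C^+$ with $\operatorname{Im}f\ge0$. Its integral representation gives
$$|f'|\le \operatorname{Im}f/\eta,\qquad |f''|\le2\operatorname{Im}f/\eta^2.\tag{2.2}$$
Suppose $\tau$ is bounded and $|f-\tau|\le\delta\le1$ on a segment of length $c\eta$ ending at $z$. Taylor's formula on a subsegment of length $c\sqrt\delta\,\eta$ gives
$$|f'(z)|\le C\sqrt\delta/\eta.\tag{2.3}$$

Let $D\ge0$ be a matrix that may depend on $H$ but not on $E$. Integration in $E$, and the weak $(1,1)$ inequality for Stieltjes transforms [Ga], give uniformly in $z$
$$\mathbb E\operatorname{Im}\operatorname{tr}DG(z)\le \frac{C\,\mathbb E\operatorname{tr}D}n,\qquad \mathbb P\big(|\operatorname{tr}DG(z)|>t\big)\le\frac{C\,\mathbb E\operatorname{tr}D}{nt}.\tag{2.4}$$
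In particular $\Pi_n$ is tight. Its limits are stationary by shift invariance.

Let $H^{(S)}$ be the matrix with the hubs in $S$ removed. Its resolvent $G^{(S)}$ is taken in the same units, and is extended by zero in case (W). It also satisfies (2.4). Put
$$b=\sigma/n,\quad h=\sigma^2E/n,\quad x_k=e_k/b\quad\text{in case (W)},$$
$$b=0,\quad h=\sigma,\quad x_k=y_k/\sigma\quad\text{in case (C)}.$$
The Schur and Sherman–Morrison formulas read
$$G=G^{(k)}-\frac{p_kp_k^T}{F_k},\qquad p_k=G^{(k)}y_k-be_k,\qquad F_k=h+b^2z-bH_{kk}+y_k^TG^{(k)}y_k.\tag{2.5}$$
Moreover,
$$\operatorname{Im}F_k=\eta\|p_k\|^2,\qquad F_k'=p_k^Tp_k,\qquad Gx_k=\frac{p_k}{F_k},\qquad \operatorname{Im}x_k^TGx_k=\operatorname{Im}\frac{-1}{F_k}.\tag{2.6}$$
Thus $G-G^{(k)}$ has rank at most one and norm at most $1/\eta$.

Finally, let $Q\ge0$ be independent of $y_k$, with $\operatorname{tr}Q$ tight and $\|Q\|\to0$. Then
$$y_k^TQy_k-\operatorname{tr}\Sigma_kQ\to0.\tag{2.7}$$
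Indeed, the off-diagonal part has conditional variance at most $C\|Q\|_2^2$. The diagonal part obeys the weighted law of large numbers for uniformly integrable variables.

## 3. Eigenvectors of Wigner and Wishart ensembles

**Theorem 3.1.** *Let $H_n$ be admissible. For every $L>0$ and all deterministic real symmetric matrices $A=A_n$ with $\|A\|\le1$,*
$$\min_{\alpha\in\mathbb R}\|P_L(A-\alpha)P_L\|_2\to0.$$
*Moreover, $\max_j(P_L)_{jj}\to0$.*

*Proof.* Let $k$ be a uniformly random hub, independent of $H$ and $E$.

**Step 1: choice of a scale.** For $G=G(i\eta)$ define
$$U=1-2i\eta G^*,\qquad M=\eta(G^*A-GAU).$$
Then $U$ is unitary, $UG=G^*$ and $\|M\|\le2$. Also $MG=\eta(G^*AG-GAG^*)$.

In an eigenbasis of $\hat H$, with eigenvalues $\lambda_i$ and $\omega_{ij}=\lambda_i-\lambda_j$,
$$|(MG)_{ij}|=\frac{2\eta^2|\omega_{ij}|\,|A_{ij}|}{(\lambda_i^2+\eta^2)(\lambda_j^2+\eta^2)}.$$
Integrating in $E$ gives
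$$\mathbb E\,\eta\|MG\|_2^2\le\frac Cn\,\mathbb E\sum_{i,j}|A_{ij}|^2\frac{\eta^2\omega_{ij}^2}{(\eta^2+\omega_{ij}^2)^2}.$$
The integral of this bound against $d\eta/\eta$ is bounded, because $\|A\|_2^2\le n$.

Next, $f=(F_k-i)/(F_k+i)$ is a holomorphic function of $nE+z$ bounded by $1$. Hence $|f'|^2\eta\,dx\,d\eta$ is a Carleson measure [Ga], which gives
$$\int_0^n\mathbb E|\eta f'(i\eta)|^2\,\frac{d\eta}\eta\le C.$$

We can therefore choose $\eta\in[(a\wedge n)^{1/4},(a\wedge n)^{1/2}]$ for which both integrands tend to zero. By shift invariance, every limit in law of $f(\eta\,\cdot)$ has zero derivative on a horizontal line, and so is constant. Also $F_k(i\eta)$ is tight by (2.4). Thus
$$\eta\|MG\|_2^2\to0,\qquad F_k(\eta z)-F_k(i\eta)\to0.\tag{3.1}$$
From now on, omitted arguments are $i\eta$.

**Step 2: an identity.** Put $q_k=p_k/F_k$ and $\alpha_k=p_k^*Ap_k/\|p_k\|^2\in[-1,1]$, with $0/0=0$. Our aim is
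$$\eta^{3/2}\,\|G^{(k)*}(A-\alpha_k)p_k\|\to0.\tag{3.2}$$
Define $U^{(k)}$ and $M^{(k)}$ from $G^{(k)}$, and drop the subscript $k$. We have $Uq=\bar q$ and $U^{(k)}p=\bar p$. By (2.5),
$$\frac{Mq}\eta=\frac{G^{(k)*}Ap}F-\frac{G^{(k)}A\bar p}{\bar F}+\frac{p^*Ap}{|F|^2}(p-\bar p).$$
Since $p-\bar p=2i\eta G^{(k)*}p$, it follows that
$$\bar F\,Mq-M^{(k)}p=-2i\,\frac{\operatorname{Im}F}F\;\eta\,G^{(k)*}(A-\alpha_k)p.\tag{3.3}$$

The left side of (3.2) is at most $2(\operatorname{Im}F_k)^{1/2}$, and $F_k$ is tight. So it suffices to prove, for each fixed $R$, that $\sqrt\eta\|M^{(k)}p_k\|$ and $\sqrt\eta\|Mq_k\|$ tend to zero on the event $\{|F_k|\ge1/R\}$.

**Step 3: the two terms.** The matrix $M^{(k)}G^{(k)}-MG$ has rank at most $4$ and norm at most $4/\eta$. Hence $\eta\|M^{(k)}G^{(k)}\|_2^2\to0$. Since $y_k$ is independent of $G^{(k)}$ and $\eta b^2\to0$, we get $\sqrt\eta\|M^{(k)}p_k\|\to0$.

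The matrix $M$ depends on $y_k$, but it is the same for all hubs. We show that the vectors $q_k$ are too spread out for $M$ to be large on many of them.

Let $\mathcal G=\{k:|F_k|\ge1/R\}$. For distinct hubs $k,l$, set $\zeta=y_k^TG^{(k)}x_l$. By independence we can write
$$|\zeta|^2=\chi\,\|G^{(k)}x_l\|^2,\qquad \mathbb E\chi\le C.$$
If $k,l\in\mathcal G$, then (2.5) and (2.6) give
$$\eta\|G^{(k)}x_l\|^2=\operatorname{Im}\Big(\frac{-1}{F_l}+\frac{\zeta^2}{F_k}\Big)\le R(1+|\zeta|^2),\qquad \eta\,q_k^*q_l=\operatorname{Im}\frac\zeta{F_k}.$$
When $\chi R\le\eta/2$, these imply $|\zeta|^2\le2\chi R/\eta$. Otherwise we use $|\eta q_k^*q_l|\le R$. In both cases
$$|\eta\,q_k^*q_l|^2\le2R^3\chi/\eta.$$
Therefore $\Theta=\frac\eta a\sum_{k\in\mathcal G}q_kq_k^*$ satisfies
$$\mathbb E\|\Theta\|_2^2\le R^2/a+CR^3/\eta=O(1/\eta).$$

Fix $D\ge1$ and let $P=P_{D\eta}$. By (3.1), $\|MP\|_2\le2D\eta\|MG\|_2=o(\sqrt\eta)$ in probability. Thus
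$$\frac1a\sum_{k\in\mathcal G}\eta\|MPq_k\|^2=\operatorname{tr}(PM^*MP\,\Theta)\le2\|MP\|_2\|\Theta\|_2\to0.$$
For the remaining part, (2.6) and (3.1) give, on $\{k\in\mathcal G\}$,
$$\eta\|(1-P)q_k\|^2\le\frac2D\operatorname{Im}\frac{-1}{F_k(iD\eta)}\le\frac{2R}D+o(1).$$
Letting $D\to\infty$ proves (3.2).

**Step 4: from one hub to the whole matrix.** For $|\alpha|\le1$ put
$$f_j(\alpha)=\eta^{3/2}\|G^*(A-\alpha)Ge_j\|,\qquad \pi_j=\eta^3\|G^*Ge_j\|^2.$$
Then $f_j^2\le4\operatorname{Im}G_{jj}$ and $\pi_j\le\operatorname{Im}G_{jj}$. The triangle inequality gives
$$|f_j(\alpha)-f_j(\alpha')|\le\sqrt{\pi_j}\,|\alpha-\alpha'|\le f_j(\alpha)+f_j(\alpha').\tag{3.4}$$

Apply (2.7) to $\eta^3\|G^{(k)*}(A-\alpha)G^{(k)}y_k\|^2$. This is a quadratic polynomial in $\alpha$, so the convergence is uniform on $[-1,1]$. Replacing $G^{(k)}$ by $G$ in the resulting trace costs $o(1)$. Hence (3.2) gives $\sum_js_{kj}f_j(\alpha_k)^2\to0$. These sums are bounded, for all $k$, by the tight variable $C\operatorname{Im}\operatorname{tr}G$. Therefore
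$$\Delta:=\frac1a\sum_{k,j}s_{kj}f_j(\alpha_k)^2\to0.\tag{3.5}$$
We claim that
$$\min_{|\alpha|\le1}\sum_jf_j(\alpha)^2\to0.\tag{3.6}$$

*Under (O).* Let $\beta_i$ minimize $f_i$ on $[-1,1]$. By (3.4),
$$\pi_if_j(\beta_i)^2\le2\pi_if_j(\alpha_k)^2+8\pi_jf_i(\alpha_k)^2.$$
Multiply by $s_{ki}s_{kj}/a$, and sum over $k$ and over $i,j\in V$. This yields
$$c\sum_{i\in V}\pi_i\sum_{j\in V}f_j(\beta_i)^2\le C\Delta\sum_{i\in V}\pi_i.$$
So $\sum_{j\in V}f_j(\beta_i)^2\le C\Delta$ for some $i$. The indices outside $V$ are negligible by (2.4).

*Under (N).* Now $G_{jj}=-1/(nF_j)$. Pass to a subsequence along which $\operatorname{Im}F_j$, for uniform $j$, converges in law. Put $W=\{j:\operatorname{Im}F_j>\delta_n\}$, where $\delta_n\to0$ so slowly that $\mathbf 1_W(j)/\operatorname{Im}F_j$ is tight. Since $2\pi_j=\operatorname{Im}G_{jj}-\eta\operatorname{Re}G'_{jj}$, (3.1) shows that $\mathbf 1_W(j)/(n\pi_j)$ is also tight.

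By (2.7), $\operatorname{Im}F_k=\sum_js_{kj}\operatorname{Im}G_{jj}+o(1)$. Hence
$$\frac1n\sum_{k\notin W}\sum_js_{kj}\operatorname{Im}G_{jj}\to0,\qquad\text{and so}\qquad\frac1{n^2}\sum_{k\notin W,\,j\in W}s_{kj}\to0.\tag{3.7}$$
Since $p_j^*(A-\alpha_j)p_j=0$, we have
$$G^*(A-\alpha_j)Ge_j=(b/F_j)\,G^{(j)*}(A-\alpha_j)p_j.$$
Thus $\mathbf 1_W(j)\sqrt n\,f_j(\alpha_j)\to0$ by (3.2).

Set $\alpha'_j=\alpha_j$ on $W$ and $\alpha'_j=2$ elsewhere. The last limit, with (3.4), (3.5) and (3.7), gives
$$n^{-2}\sum_{k,j}s_{kj}|\alpha'_k-\alpha'_j|\to0.$$
Applying (N) to the level sets of $\alpha'$ shows that $\frac1n\sum_k|\alpha'_k-\alpha|\to0$, where $\alpha$ is a median value of $\alpha'$.

On $\{\alpha=2\}$, (3.7) gives $\sum_j\bar s_j\operatorname{Im}G_{jj}\to0$. On the complement, (3.4) and (3.5) give $\sum_j\bar s_jf_j(\alpha)^2\to0$. In both cases (2.1) and (2.4) remove the weights $\bar s_j$. This proves (3.6).

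**Step 5: conclusion.** By (3.6), there is a random $\alpha$ with $\eta^{-1}\|P_\eta(A-\alpha)P_\eta\|_2^2\to0$. Consider the compression of $A-\alpha$ to the spectral window $[x-L,x+L]$. The average of its squared Hilbert–Schmidt norm over $|x|\le\eta/2$ is at most $2L$ times the last quantity. Shift invariance gives the first assertion.

That assertion holds for every sequence $A_n$, hence uniformly in $A$. So it applies to a diagonal matrix $A$ of independent random signs. Suppose $P_L$ has rank at least $2$. The traceless part of $P_Le_je_j^TP_L$ on the range of $P_L$ has Hilbert–Schmidt norm at least $(P_L)_{jj}/\sqrt2$. Flipping the $j$-th sign shows that the minimum in the theorem is at least this large with conditional probability at least $\frac12$.

Hence $\max_j(P_L)_{jj}\to0$ on $\{\operatorname{rank}P_L\ge2\}$. A stationary point process is empty or infinite, so enlarging $L$ removes the rank condition. ∎

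## 4. Eigenvalues of Wigner and Wishart ensembles

**Theorem 4.1.** *Let $H_n$ be admissible, and let $(E,\Pi)$ be any subsequential limit in law of the tight sequence $(E,\Pi_n)$. There is a random variable $\rho\in[0,\infty)$ such that, given $E$ and $\rho$, the process $\Pi$ is $\mathrm{Sine}_1(\rho)$.*

We first study an auxiliary chain, and prove the theorem in Section 4.3.

### 4.1. Chains of Herglotz functions

A *chain* of length $T$ is an adapted sequence of Herglotz functions with
$$m_{t+1}=m_t-\frac{F_t'}{F_t},\qquad \xi_t:=F_t-m_t,\qquad \mathbb E_t|\xi_t(z)|^2\le C\,\frac{\operatorname{Im}m_t(z)}\eta.\tag{4.1}$$
Here $F_t\not\equiv0$ is Herglotz, and $\mathbb E_t$ is conditional expectation at time $t$. By (2.2), $|m_{t+1}-m_t|\le1/\eta$.

The chain is *Gaussian* if
$$m_t=h+\sum_j\frac1{\lambda_j(t)-z},\qquad F_t=h+\sum_j\frac{w_j(t)}{\lambda_j(t)-z},$$
with $h$ real, finitely many distinct poles, and independent $\chi_1^2$ weights $w_j(t)$. The poles of $m_{t+1}$ are then the zeros of $F_t$.

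Let $\tau$ lie in a compact subset of $\mathbb C^+$, and put $v=-1/\tau$. Suppose that $\eta$ is large and that $e=|m_t(z+v)-\tau|$ is small. Taylor's formula gives
$$m_{t+1}(z)-m_t(z+v)=v\,\xi_t'(z)+\frac{F_t'(z)}{F_t(z)}\,\frac{F_t(z)-\tau}\tau+O(\eta^{-2}).\tag{4.2}$$
If $|\xi_t(z)|\le|\tau|/4$, then $|F_t(z)|$ is bounded below. Otherwise we use $|F_t'/F_t|\le1/\eta$. In both cases
$$|m_{t+1}(z)-m_t(z+v)|\le C\big(e\,|m_t'(z+v)|+|\xi_t'(z)|+|\xi_t(z)|/\eta+\eta^{-2}\big).\tag{4.3}$$
By (4.1) and Cauchy's formula, the terms containing $\xi_t$ have conditional mean $O(\eta^{-3/2})$. The same is true of their supremum over a set of bounded hyperbolic diameter.

Put $\kappa=\frac12\operatorname{Im}v$ and $D_N=\{z:|z-Nv|\le\kappa N\}$.

**Lemma 4.2.** *Fix $\tau\in\mathbb C^+$ and consider chains of lengths $T\to\infty$. Then $m_0(Tz)\to\tau$ if and only if $m_T(Tz)\to\tau$. In that case, for all large $N$,*
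$$\liminf_T\ \mathbb P\big(|m_{T-N}-\tau|\le N^{-1/4}\text{ on }D_N\big)\ge1-CN^{-1/8},\tag{4.4}$$
*and for every $\varepsilon>0$,*
$$\lim_{N\to\infty}\limsup_T\ \mathbb P\big(|m_T(iN)-\tau|>\varepsilon\big)=0.\tag{4.5}$$

*Proof.* Take $z_0=T\zeta$ with $\operatorname{Im}\zeta$ large, and set $z_{t+1}=z_t+1/m_t(z_t)$. Stop if $|m_t(z_t)-\tau|>\frac12\operatorname{Im}\tau$. Apply (4.3) at $z_{t+1}$, with $m_t(z_t)$ in place of $\tau$. Up to stopping, the total variation of $m_t(z_t)$ has mean $O(T^{-1/2})$.

If $m_0(T\,\cdot)\to\tau$, stopping has vanishing probability and $z_T/T\to\zeta-v$. Hence $m_T(T(\zeta-v))\to\tau$. If $m_T(T\,\cdot)\to\tau$, stopping has vanishing probability because $|m_t-m_T|\le T/\eta$. Hence $m_0(T\zeta)\to\tau$. Vitali's theorem gives the equivalence.

For (4.4), we pass from a large scale $N$ to a scale $N'\in[N/64,N/8]$. Suppose that at time $T-N$ we have $|m_{T-N}-\tau_1|\le\delta$ on $D_N$. Here $\delta\ge N^{-1/3}$, and both $\delta$ and $|\tau_1-\tau|$ are below a small constant. With $v_1=-1/\tau_1$, put
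$$f_s(\zeta)=m_{T-N+s}\big(\zeta+(N-N'-s)v_1\big),\qquad\zeta\in D_{N'}.$$
Cauchy's estimate gives $|f_0-\tau_2|\le\delta/4$, where $\tau_2=f_0(N'v)$.

As long as $\sup|f_s-\tau_1|\le2\delta$, (2.3) and (4.3) give
$$\sup|f_{s+1}-f_s|\le C\delta^{3/2}/N+\Xi_s,$$
where $\Xi_s\ge0$ has conditional mean $O(N^{-3/2})$. Outside an event of probability $CN^{-1/8}$, the accumulated change is at most $C\delta^{3/2}+N^{-3/8}\le\delta/4$. Hence $|m_{T-N'}-\tau_2|\le\delta/2$ on $D_{N'}$, and $|\tau_2-\tau_1|\le\delta$.

Iterate from $N_0=T$ down to the prescribed $N$, with $\delta_0=o(1)$ and $\delta_{j+1}=\max(\delta_j/2,N_{j+1}^{-1/3})$. Then $\sum_j\delta_j\le2\delta_0+CN^{-1/3}$, and the exceptional probabilities sum to $O(N^{-1/8})$. This proves (4.4).

For (4.5), apply the equivalence to the last $N$ steps, with $N\to\infty$ slowly. ∎

For a large parameter $N$, write $X\prec Y$, or $X=O_\prec(Y)$, if $\mathbb P(|X|>N^\varepsilon Y)\le N^{-D}$ for all $\varepsilon,D>0$ and all large $N$. Such bounds are understood to hold simultaneously over the indicated parameters.

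**Lemma 4.3.** *Suppose that a Gaussian chain of length $N$ satisfies $|m_0-\tau|\le N^{-1/4}$ on $D_N$. For $t\ge N-\sqrt N$, $|z|\le\sqrt N$ and $\eta\ge1$,*
$$m_t(z)-\tau\prec N^{-1/4}+\eta^{-1}.$$

*Proof.* Let $\Lambda=N^\varepsilon$ with $\varepsilon$ small. For $|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le\kappa N/2$, put $z_t=\zeta+(N-t)v$ and $\eta_t=\operatorname{Im}z_t$. We show that
$$|m_t(z_t)-\tau|\le e_t:=2N^{-1/4}+\Lambda/\eta_t\qquad\text{whenever }\eta_t\ge\Lambda^2.$$
Stop at the first time this fails for some $\zeta$. Up to that time, moment bounds for independent sums and Burkholder's inequality give
$$\xi_s(z_{s+1})\prec\eta_s^{-1/2},\qquad\xi_s'(z_{s+1})\prec\eta_s^{-3/2},\qquad\sum_{s<t}\xi_s'(z_{s+1})\prec\eta_t^{-1}.$$
A net of polynomial size and (2.2) make these bounds simultaneous in $\zeta$.

By (2.3), applied on vertical segments, $|m_s'(z_s)|\le C\sqrt{e_s}/\eta_s$. With overwhelming probability, the last two terms of (4.2) are therefore at most $C\Lambda^{-1/4}e_s/\eta_s$. Summing over $s<t$ gives
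$$|m_t(z_t)-\tau|\le N^{-1/4}+C\Lambda^{-1/4}(\log N)\,e_t<e_t.$$
So stopping does not occur. For $1\le\eta\le\Lambda^2$, use $|m_t(x+i\eta)|\le\Lambda^2|m_t(x+i\Lambda^2)|/\eta$, which follows from (2.2). ∎

### 4.2. Relaxation of the Gaussian chain

**Proposition 4.4.** *Consider Gaussian chains of lengths $T\to\infty$ with $m_T(Tz)\to\tau\in\mathbb C^+$. Let $\rho=\operatorname{Im}\tau/\pi$, and let $X_K$ be independent and uniform on $[-K^3/(2\rho),K^3/(2\rho)]$. For $0\le\phi\in C^1_c(\mathbb R)$,*
$$\lim_{K\to\infty}\limsup_T\Big|\mathbb E\,e^{-\sum_j\phi(\lambda_j(T)-X_K)}-\mathcal L_\rho(\phi)\Big|=0.$$

*Proof.* By scaling, assume $\rho=1$.

Successive compressions of a GOE matrix to random hyperplanes form a Gaussian chain with $h=0$, and each compression is again a GOE matrix. The bulk boundary values of the semicircle Stieltjes transform fill the upper unit semicircle. We can thus choose an energy and a scaling for which this value is $\tau$. Let the proportion of removed dimensions tend to zero slowly. By Wigner's theorem, this gives a second chain $\tilde m$ that satisfies the hypothesis. Its final poles converge to $\mathr{Sine}_1(1)$. We compare the last steps of the two chains.

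Set
$$N=K^{100},\qquad L=K^4,\qquad r=K^3,\qquad \ell=K^2.$$
By (4.4), at the cost of probability $O(N^{-1/8})$, we may assume that Lemma 4.3 applies to the last $N$ steps of both chains. Renumber the last $L$ steps as $0\le t\le L$. For both chains,
$$m_t-\tau\prec\eta^{-1},\qquad F_t-\tau\prec\eta^{-1/2}\qquad(|z|\le K^{20},\ \eta\ge1).\tag{4.6}$$

**Step 1: labels and coupling.** Label the poles by consecutive integers so that $\lambda_j(t)<\lambda_j(t+1)<\lambda_{j+1}(t)$. Let $\varphi_t$ be the harmonic function with $d\varphi_t=\operatorname{Im}(m_t\,dz)$ and boundary value $\pi j$ on $(\lambda_j(t),\lambda_{j+1}(t))$. Then
$$\varphi_{t+1}=\varphi_t-\arg F_t.$$

Integrate (4.6) vertically up to height $K^{19}$, and horizontally at that height. The contribution below height $1$ is $O(|m_t(x+i)|)$, by termwise comparison of $\operatorname{Re}m_t(x+i\eta)$ with $\operatorname{Re}m_t(x+i)$. Use the last display at $iK^{19}$ to compare different times. With a suitable choice of the initial labels we obtain
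$$\varphi_t(z)=\operatorname{Im}(\tau z)+(L-t)\arg\tau+O_\prec(1)\qquad(|z|\le K^{19}).$$
With $\vartheta=\arg\tau/\pi$ and $J=\{j:|j|\le K^{18}\}$, this gives
$$\lambda_j(t)=j-\vartheta(L-t)+O_\prec(1)\qquad(j\in J).\tag{4.7}$$
The same holds for $\tilde m$. During these $L$ steps, drive both chains with the same weights $w_j(t)$. Put $d_j=\tilde\lambda_j-\lambda_j\prec1$.

Write $F_t=\sum_{j\in J}w_j/(\lambda_j-z)+F^{\rm out}$. For $|z|\le K^{12}$,
$$(F^{\rm out})'\prec K^{-18},\qquad F^{\rm out}=\operatorname{Re}\tau+O_\prec(K^{-6}).\tag{4.8}$$
The first bound follows by comparison with $\operatorname{Im}F_t(iK^{18})/K^{18}$. The second then follows by evaluating (4.6) and (4.7) at $iK^{12}$. Both bounds also hold for $\tilde F_t$, and with all weights equal to $1$.

**Step 2: local averages of $d_j$.** Let $\eta\ge K$ and $|z|\le CL$. By (4.8) and independence of the weights,
$$\xi_t-\tilde\xi_t=\sum_{j\in J}\frac{(w_j-1)d_j}{(\lambda_j-z)(\tilde\lambda_j-z)}+O_\prec(K^{-6})\prec\eta^{-3/2}.$$
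Together with (4.6), this gives $-\log(F_t/\tilde F_t)=v(m_t-\tilde m_t)+O_\prec(\eta^{-3/2})$. Hence $\psi_t=\varphi_t-\tilde\varphi_t$ satisfies
$$\psi_{t+1}(z)=\psi_t(z+v)+O_\prec(\eta^{-3/2}).$$
Iterate this relation and use $\nabla\psi_0\prec1/\eta$. With $\gamma=\psi_0(Lv)/\pi\prec1$, we find
$$\psi_t(z)=\pi\gamma+O_\prec(K^{-1/2})\qquad(t\ge L-r,\ |z|\le5r,\ \eta\ge K).$$

Let $f$ be a smooth probability density at scale $\ell$, supported in $[-4r,4r]$. Put $g(\eta)=\int f(x)\psi_t(x+i\eta)\,dx$. Harmonicity gives $g''\prec\ell^{-2}$, so
$$g(0)=2g(K)-g(2K)+O_\prec(K^{-2}).$$
On the other hand, $g(0)=\pi\sum_j\int_{\lambda_j}^{\tilde\lambda_j}f$.

Put $u_j=d_j-\gamma$, and split the labels in $[-3r,3r)$ into blocks $\mathcal I$ of length $\ell$. By (4.7), for $t\ge L-r$ each block carries weights $0\le f_j\le C/\ell$, of total mass $1+O(1/\ell)$, such that
$$\sum_{j\in\mathcal I}f_ju_j(t)\prec K^{-1/2}.\tag{4.9}$$

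**Step 3: an averaging recursion.** For $\theta\in[0,1]$ put $\lambda_j^\theta=\lambda_j+\theta d_j$ and
$$F^\theta=\sum_{j\in J}\frac{w_j}{\lambda_j^\theta-z}+(1-\theta)F^{\rm out}+\theta\tilde F^{\rm out}.$$
For $|i|\le3r$, let $\mu_i$ be its zero in $(\lambda_i^\theta,\lambda_{i+1}^\theta)$. Set
$$\nu_i=\frac1{(F^\theta)'(\mu_i)},\qquad Q_{ij}=\frac{\nu_iw_j}{(\lambda_j^\theta-\mu_i)^2}.$$
With overwhelming probability, any $K^\varepsilon$ consecutive weights in $J$ have sum at least $1$. Thus (4.7) and (4.8) give
$$\nu_i\prec1,\qquad Q_{ij}\prec(1+|i-j|)^{-2},\qquad 0\le1-\sum_jQ_{ij}\prec K^{-18}.$$

The Herglotz function $-1/F^\theta$ has mass $\nu_i$ at $\mu_i$. Its derivative at $\lambda_j^\theta$ is at most $1/w_j$. Therefore $\sum_iQ_{ij}\le1$.

We also have $\sum_{i\in\mathcal I}\nu_i\ge c\ell$ for every block. Indeed, $F^\theta-F_t\prec1/\eta$, so $\operatorname{Im}(-1/F^\theta(x+iK))\ge c$. The masses farther than $\ell/4$ from $x$ contribute at most
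$$C(K/\ell)\operatorname{Im}\big(-1/F^\theta(x+i\ell)\big)=O(1/K).$$
Integrating over the middle quarter of the interval occupied by the block proves the claim.

Now differentiate $F^\theta(\mu_i)=0$ in $\theta$ and use (4.8). This yields
$$u_i(t+1)=\int_0^1\bar u_i\,d\theta+O_\prec(K^{-6}),\qquad\bar u_i=\sum_jQ_{ij}u_j(t).$$

**Step 4: energy estimate.** Let $\chi_i=\min\{1,(2-|i|/r)_+\}$ and $\mathcal E_t=\sum_i\chi_iu_i(t)^2\prec r$. Since the row sums of $Q$ are at most $1$,
$$\bar u_i^2\le\sum_jQ_{ij}u_j^2-\sum_jQ_{ij}(u_j-\bar u_i)^2.$$
The column sums are at most $1$, and $\sum_{i,j}|\chi_i-\chi_j|Q_{ij}\prec1$. Within a block, $Q_{ij}\ge\nu_iw_j/(4\ell^2)$. Consequently
$$\mathcal E_{t+1}\le\mathcal E_t-\frac c\ell\,\mathcal D_t+O_\prec(1),\qquad\mathcal D_t=\sum_{\mathcal I}\chi_{\mathcal I}\sum_{j\in\mathcal I}w_j(u_j-b_{\mathcal I})^2.\tag{4.10}$$
Here $\chi_{\mathcal I}=\min_{\mathcal I}\chi$, and $b_{\mathcal I}$ is the $w$-weighted mean of $u$ on $\mathcal I$.

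Sum (4.10) over the last $\lceil K^{5/2}\rceil$ steps. At one of these times, $\mathcal D_t\prec rK^{-1/2}$. At every time, only $O_\prec(rK^{-1/6})$ of the relevant weights are below $K^{-1/3}$. At the chosen time, therefore,
$$\sum_{\mathcal I}\chi_{\mathcal I}\sum_{j\in\mathcal I}(u_j-b_{\mathcal I})^2\prec rK^{-1/6}.$$
By (4.9) and Cauchy–Schwarz,
$$\ell\, b_{\mathcal I}^2\le C\sum_{j\in\mathcal I}(u_j-b_{\mathcal I})^2+O_\prec(\ell/K).$$
Thus $\mathcal E_t\prec rK^{-1/6}$. Using (4.10) again gives $\mathcal E_L\prec rK^{-1/6}$.

At the final time it follows that
$$\frac1r\int_{-r/2}^{r/2}\Big|\sum_j\phi(\lambda_j-x)-\sum_j\phi(\tilde\lambda_j-\gamma-x)\Big|\,dx\le\frac{\|\phi'\|_{L^1}}r\sum_{|j|\le r}|u_j|\prec K^{-1/12}.$$
Removing the shift $\gamma$ changes the averaged Laplace functional by $O_\prec(1/r)$. Let $T\to\infty$ and then $K\to\infty$. ∎

### 4.3. Proof of Theorem 4.1

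**Step 1: limiting objects.** Sample hubs $k_1,k_2,\dots$ independently and uniformly. Any fixed number of them are distinct with probability tending to $1$. For a finite set $S\subset\mathbb N$, let $G^S$ be the resolvent with the hubs $k_l$, $l\in S$, removed. Let $Y$ be the matrix whose columns are their vectors. Put
$$m^S=\operatorname{tr}G^S,\qquad m^S_l=h+\operatorname{tr}\Sigma_{k_l}G^S,\qquad\mathcal F^S=h+b^2z-bH_{SS}+Y^TG^SY,$$
where $H_{SS}$ is the block of the removed hubs in case (W). With $m=m^\emptyset$,
$$m=m^S-(\log\det\mathcal F^S)'.\tag{4.11}$$
All these functions are tight by (2.4). Pass to a subsequence along which they converge jointly in law, together with $E$. We keep the same letters for the limits. The representing measure of $m$ is $\Pi$. By (2.4), the functions $m^S$ and $m^S_l$ have no linear term.

The function $(m-i)/(m+i)$ is bounded and stationary, and it is the Poisson average of its values on any lower horizontal line. The ergodic theorem and (2.4) give $m(Tz)\to\tau$ as $T\to\infty$, with $\tau$ finite and shift invariant. The spatial density of $\Pi$ is $\rho=\operatorname{Im}\tau/\pi$. So $\Pi$ is empty on $\{\rho=0\}$, and we work on $\{\rho>0\}$.

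Removing finitely many hubs preserves admissibility. Theorem 3.1, applied with $A$ proportional to $\Sigma_{k_l}$, shows that the measures of $m_l^S$ and $m^S$ are proportional. Thus
$$m_l^S=h_l+\alpha_l\,m^S,\qquad\alpha_l\ge0,\quad h_l\in\mathbb R.$$
These coefficients do not depend on $S$. Indeed, changing $S$ changes both $m^S$ and $m^S_l$ by $O(1/\eta)$. So $h_l+\alpha_l\tau$ is unchanged, and $\tau$ is not real.

In particular, $\tau$ and all the pairs $(\alpha_l,h_l)$ are measurable with respect to each of the $\sigma$-fields $\mathcal A_S$ generated by $E$, $m^S$ and $(m^S_l)_{l\ge1}$.

Almost surely some $\alpha_l$ is positive. Before the limit, given $H$ and $E$, the variables $\operatorname{Im}m_l^\emptyset(i)$ are i.i.d. and at most $C\operatorname{Im}m(i)$. Their mean is $\sum_j\bar s_j\operatorname{Im}G_{jj}(i)$. By (2.1) and (2.4), this mean is at least $\delta(\operatorname{Im}m(i)-\sqrt\varepsilon)$ outside an event of probability $C\sqrt\varepsilon$. The claim follows on letting $\varepsilon\to0$.

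**Step 2: the law of $\mathcal F^S$.** Let $\lambda_j$ be the poles of $m^S$, with multiplicity, and let $D=\operatorname{diag}(\alpha_l)_{l\in S}$. We claim that, conditionally on $\mathcal A_S$,
$$\mathcal F^S\overset{d}=\operatorname{diag}(m_l^S)_{l\in S}+D^{1/2}\sum_j\frac{g_jg_j^T-1}{\lambda_j-z}\,D^{1/2},\tag{4.12}$$
where the $g_j$ are independent standard Gaussian vectors in $\mathbb R^S$.

Return to finite $n$, and let $P$ be the spectral projection of the reduced matrix on $[-L,L]$. By Theorem 3.1, $\max_iP_{ii}\to0$ and $P\Sigma_{k_l}P$ is asymptotically scalar. Lindeberg's theorem therefore makes the overlaps of $y_{k_l}$ with these eigenvectors asymptotically independent Gaussians of variance $\alpha_l$. This accounts for the terms with $|\lambda_j|\le L$.

For fixed $z$, the remainder $Q=G^S(1-P)$ satisfies $\mathbb E\|Q\|_2^2=O(1/L)$ by (2.4). This controls all centred terms of $Y^TQY$ except the sums $\sum_iQ_{ii}(y_i^2-\mathbb Ey_i^2)$, where $y=y_{k_l}$. We show that this sum tends to zero when $Q$ is replaced by either $G^SP$ or $G^S$.

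For $G^SP$, this is the weighted law of large numbers. For $G^S$, delocalization and the bound on $\|Q\|_2$ give $\sum_i|G^S_{ii}|^2\to0$. This disposes of the centred truncations of $y_i^2$ at any fixed level $R$. For the tails, apply the second bound in (2.4) to $\operatorname{diag}(y_i^2\mathbf 1_{y_i^2>R})$ and to its expectation. Their contribution vanishes as $R\to\infty$, by uniform integrability.

Letting $L\to\infty$ proves (4.12).

**Step 3: selecting similar hubs.** The sequence $(\alpha_l,h_l)$ is exchangeable. Let $\theta=h_l/\alpha_l$ for the first $l$ with $\alpha_l>0$. By de Finetti's theorem, for every $\varepsilon>0$ infinitely many $l$ satisfy
$$\alpha_l>0,\qquad|h_l/\alpha_l-\theta|<\varepsilon.$$
Let $S$ consist of the first $T$ such indices. For each finite $S_0$, the event $\{S=S_0\}$ belongs to $\mathcal A_{S_0}$. So (4.12) remains valid for this random set.

We now approximate $D^{-1/2}\mathcal F^SD^{-1/2}$ in two stages.

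First replace each $h_l/\alpha_l$ by $\theta$. The imaginary part of the matrix is $\eta\sum_jg_jg_j^T/|\lambda_j-z|^2$. By interlacing, $m^S$ has at least $T$ poles in any interval in which $m$ has $2T$. For fixed $T$, the inverse matrix is therefore locally bounded in probability, uniformly in $\varepsilon$. So the effect of this replacement on (4.11) vanishes as $\varepsilon\to0$.

Second, truncate the sum over the poles and perturb slightly. This approximates $\theta+m^S$ by a finite sum
$$m_0=h'+\sum_j\frac1{\lambda_j'-z},$$
with distinct poles and $h'\ne0$. The matrix becomes $h'+\sum_jg_jg_j^T/(\lambda'_j-z)$.

Let $\gamma_l$, for $1\le l\le T$, be the vector of $l$-th coordinates of the $g_j$. After adding $\theta$, the right side of (4.11) becomes $m_T$, where
$$m_t=h'+\operatorname{tr}\Big(\operatorname{diag}(\lambda'_j)+\frac1{h'}\sum_{l\le t}\gamma_l\gamma_l^T-z\Big)^{-1}.$$
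By rotation invariance of the $\gamma_l$, this is a Gaussian chain, conditionally on $m_0,E,\tau,\theta$. Choose the approximations so that, outside an event of probability $1/T$,
$$|m_T-\theta-m|\le1/T\qquad\text{on }\{|z|\le T^2,\ \eta\ge1/T\}.$$

As $T\to\infty$, the poles of $m_T$ converge to $\Pi$, and $m_T(Tz)\to\tau+\theta$. Along a subsequence, the latter convergence holds almost surely in conditional probability given the initial data. So Proposition 4.4 applies conditionally. For every bounded measurable $\psi$,
$$\lim_{K\to\infty}\mathbb E\Big[\psi(E,\rho)\,\mathbf 1_{\rho>0}\Big(e^{-\int\phi(x-X_K)\,\Pi(dx)}-\mathcal L_\rho(\phi)\Big)\Big]=0.$$
Given $E$ and $\rho$, the process $\Pi$ is stationary, so $X_K$ may be omitted. This identifies its conditional law. ∎

## 5. Applications to graphical models

### 5.1. Gap ratios on sparse and dense graphs

Theorem 4.1 allows intensity zero, as it must: $B$ could have an eigenvalue of multiplicity $n-o(n)$. We now give conditions under which the theorem describes typical eigenvalues.

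Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$, and put
$$r_i=\frac{\lambda_{i+1}-\lambda_i}{\lambda_{i+2}-\lambda_i},$$
with $r_i=0$ when this is undefined. For $f\in C[0,1]$, let $\langle f\rangle$ be the mean of $f(r)$ at a typical point of $\mathrm{Sine}_1$.

**Corollary 5.1.** *Assume one of the following.*

1. *$H$ is admissible with $\sigma=1$. It is the sum of a symmetric matrix and an independent diagonal matrix whose entries are independent with uniformly bounded densities.*
2. *$H$ is a Wigner matrix on a graph sequence with no sparse cuts, $\sigma=\sqrt n$, and $0\notin\bar I$.*

*Then, for every $f\in C[0,1]$,*
$$\frac1n\sum_{i:\ \lambda_i/\sigma\in I}\big(f(r_i)-\langle f\rangle\big)\to0.$$

For example, take any graphs with $O(n)$ edges and attach $a_n$ hubs satisfying (O), where $a_n\to\infty$ and $a_n=o(n)$. The empirical spectrum of the Wigner matrix is tight, by interlacing and $\mathbb E\operatorname{tr}B^2=O(n)$. If the diagonal law has a bounded density, the empirical law of all the $r_i$ therefore converges to the GOE law.

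*Proof.* Suppose first that $\Pi_n([0,L])$ is uniformly integrable for each $L$, also when $I$ is slightly enlarged. By averaging in $E$, the $L^1$ norm of the expression in the statement is at most
$$|I|\ \mathbb E\,\Big|\frac1L\sum_{i:\ n(\lambda_i/\sigma-E)\in[0,L]}\big(f(r_i)-\langle f\rangle\big)\Big|+o(1).$$
This passes to the limit by Theorem 4.1. It then tends to zero as $L\to\infty$, by ergodicity and $\mathbb E\rho<\infty$. It remains to prove uniform integrability.

In case 1, let the densities be bounded by $C$, and let $\mathcal N$ count the eigenvalues in a fixed interval of length $L/n$. The Wegner and Minami estimates [CGK, (2.4) and (1.4)] state that
$$\mathbb E\mathcal N\le CL,\qquad\mathbb E\mathcal N(\mathcal N-1)\le(CL)^2.$$

In case 2, take $z=i$, and put $Z=\operatorname{Im}\operatorname{tr}G$, $\Theta=\operatorname{Im}G/Z$ and $\theta_j=\Theta_{jj}$. Since $\Pi_n([0,L])\le(1+L^2)Z$, it suffices to treat $Z$. Draw $E$ instead from the probability density $Z/\pi$ on $\mathbb R$. We must show that, for every $R_n\to\infty$, we have $E\to0$ on the event $\{Z\ge R_n\}$. We work on this event.

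For each $k$ we have $Z\le2\operatorname{Im}\operatorname{tr}G^{(k)}$, and the right side does not involve $y_k$. So (2.7) applies to $\operatorname{Im}G^{(k)}/\operatorname{Im}\operatorname{tr}G^{(k)}$ under the new law. Outside a set $V_1$ of $o(n)$ indices $k$, it gives
$$\operatorname{Im}F_k/Z=\sum_js_{kj}\theta_j+o(1).$$
Also $\theta_k\le1/(nZ\operatorname{Im}F_k)$. The remaining indices therefore split into sets $V_2$ and $V_3$ with
$$\max_{k\in V_2}\sum_js_{kj}\theta_j\to0,\qquad\sum_{k\in V_3}\theta_k\to0.$$

Write $H/\sqrt n=H'+H''$, where $\sqrt nH'$ consists of the truncated and recentred edge entries, and $\mathbb E\|H''\|_2^2\le\varepsilon n$. Integrating in $E$ in an eigenbasis of $H$ gives $\mathbb E|\operatorname{tr}\Theta H''|\le\sqrt\varepsilon$.

Fix $\delta>0$. Hoeffding's inequality and a union bound over nets give three bounds with probability tending to $1$. First, $\|H'\|\le C$. Second, every principal submatrix of $H'$ of size $o(n)$ has norm at most $\delta$. Third, for all vectors $u,u'$,
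$$|u^TH'u'|\le\delta\|u\|\|u'\|+C_\delta\Big(\sum_{i,j}s_{ij}u_i^2u_j'^2\Big)^{1/2}.$$

Apply these bounds to the restrictions to $V_1,V_2,V_3$ of a centred Gaussian vector $u$ with covariance $\Theta$. Since $\mathbb Eu_i^2u_j^2\le3\theta_i\theta_j$, we obtain $|\operatorname{tr}\Theta H'|\le C\delta+o(1)$.

Finally, $\operatorname{tr}\Theta\hat H^2\le n$, so $E=\operatorname{tr}\Theta H/\sqrt n+o(1)$. Letting $\delta\to0$ and then $\varepsilon\to0$ gives $E\to0$. ∎

### 5.2. The transition on daisy graphs

**Theorem 5.2.** *Let $H$ be a Wigner matrix on the daisy graph with $1\le a_n=o(n)$ hubs, and take $\sigma=1$. Assume that the edge entries have a finite fourth moment, and that the diagonal law has a density $\varphi$ with $\int_I\varphi>0$.*

1. *If $a_n\to\infty$, then $(E,\Pi_n)$ converges in law to $(E,\mathrm{Sine}_1(\varphi(E)))$.*
2. *Along a subsequence on which $a_n$ is bounded, no limit of $\Pi_n$ is a mixture of $\mathrm{Sine}_1$ processes.*
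3. *Suppose $a_n\to\infty$. For all $R,\varepsilon>0$ there is $C$ such that, for large $n$, the following holds with probability at least $1-\varepsilon$. Some set of at most $Ca_n$ vertices carries at least $1-\varepsilon$ of the squared norm of every unit eigenvector whose eigenvalue is within $R/n$ of $E$.*

*Proof.* (1) Fix $E$ and add the hubs one at a time. Let $G_t$ be the resolvent after $t$ additions, and put $m_t=h+b^2z+\operatorname{tr}G_t$. By (2.5) and the fourth moment assumption,
$$\mathbb E_t|F_t-m_t|^2\le C(\|G_t\|_2^2+b^2)=C\operatorname{Im}m_t/\eta.$$
So this is a chain in the sense of (4.1).

Let $s$ be the Stieltjes transform of $\varphi$. For almost every $E$, it has a finite nontangential limit $\tau(E)$, with $\operatorname{Im}\tau(E)=\pi\varphi(E)$. The matrix $G_0$ is diagonal with independent entries. Hence $m_0(az)$ has mean $s(E+az/n)+o(1)$ and variance $O(1/a)$. Thus $m_0(az)\to\tau(E)$.

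Where $\varphi(E)>0$, (4.5) shows that the intensity in Theorem 4.1 is $\rho=\varphi(E)$. By interlacing, the empirical spectrum of $H$ converges to $\varphi$. Fatou's lemma then gives $\mathbb E\rho\le\mathbb E\varphi(E)$. So $\rho=0$ where $\varphi(E)=0$.

(2) In every interval, the eigenvalue count differs by at most $a_n$ from the count of the petal diagonal entries. For almost every $E$, these entries converge locally to a Poisson process of intensity $\varphi(E)$. Hence
$$L^{-1/2}\big(\Pi([0,L))-\Pi([L,2L))\big)$$
does not tend to zero in probability as $L\to\infty$. For any mixture of sine processes it does, since their number variance is logarithmic.

(3) Take $z=i\eta$ with $\eta=La$. Let $P'$ be the coordinate projection onto the hubs and onto the petals with $|\hat H_{jj}|>4\eta$. Then $\|\eta P'G_0\|\le\frac14$. Also $\|\eta(G-G_0)\|_2\le2\sqrt a$, because this matrix has rank at most $a$. Therefore
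$$2^{-1/2}\|P'P_\eta\|_2\le\|\eta P'GP_\eta\|_2\le\tfrac14\|P'P_\eta\|_2+2\sqrt a.$$
It follows that $\|P'P_\eta\|_2^2\le20a$.

Average over the spectral windows $[x-R,x+R]$ with $|x|\le\eta/2$. The total mass of their eigenvectors in the range of $P'$ is on average at most $40R/L$. By (2.4), the rank of $1-P'$ has mean $O(La)$. Markov's inequality and shift invariance finish the proof. ∎
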